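# Where Three Labels Meet: Junctions in Total Variation Based Relaxations of Multi-Class Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which labelings a convex relaxation of the spatially continuous multi-class labeling problem can return without rounding. We work on a cube, with a local, isotropic, one-homogeneous regularizer whose label distance satisfies the strict triangle inequality. We show that three labels can meet in a binary minimizer, for some bounded data term, if and only if the dual constraint set contains a *tight polygon*. The Frobenius total variation of a Euclidean label embedding has none, and for every regularizer without one we characterize the attainable labelings. For the Frobenius norm we also treat non-binary minimizers. We prove a Liouville theorem in every dimension $d\ge2$, and deduce that for data in $L^p$, $p>d$, the embedded minimizer stays close to a line segment on every small ball.

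## 1. Introduction

### 1.1. Overview and Motivation

Lellmann, Becker and Schnörr [11] represent a labeling with $l$ classes by a map into the unit vectors $E=\{e^1,\dots,e^l\}$. They then relax $E$ to the unit simplex $\Delta_l$:

$$\inf_{u:\Omega\to\Delta_l}\ \int_\Omega\langle u,s\rangle\,dx+J(u).\tag{1}$$

Their regularizer uses an embedding matrix $A=(a^1\cdots a^l)\in\mathbb R^{k\times l}$ and the Frobenius norm,

$$J(u)=\mathrm{TV}_A(u)=\int_\Omega|D(Au)|.\tag{2}$$

A minimizer with values in $E$ solves the combinatorial problem exactly. In the region filling experiment of [11, Fig. 4], however, the computed minimizer is fractional.

*Which labelings can be minimizers at all, if we may choose the bounded data term $s$ freely?* One might expect that noise-free data with a large enough weight reproduce any regular partition. We show that for (2), with no three $a^i$ collinear, this fails as soon as three regions meet. We also determine which other regularizers share this behavior.

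### 1.2. Related Work

Chambolle, Cremers and Pock [5] use the triple junction to compare relaxations, and propose the local envelope. Its dual variables are the paired calibrations of Lawlor and Morgan [10], whose construction underlies the sufficiency half of our criterion. The general class of regularizers below comes from [13]. Upper bounds on the rounding loss are proved in [12], but they do not decide exactness.

Chambolle and Łasica [6], building on Valkonen [16], locate and bound the jumps in vectorial denoising. Their statements hold up to $\mathcal H^{d-1}$-null sets and so do not see junctions. We borrow their idea of taking convex combinations of inner variations. The Liouville theorem of Bildhauer and Fuchs [4] concerns smooth integrands of linear growth in the plane.

Our proofs also use De Giorgi's iteration, Federer's dimension reduction, an elimination lemma of the kind proved by Leonardi [14], and Frankel's intersection argument [7]. The idea of adapting mollifiers to a rank-one derivative is taken from Ambrosio [2].

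### 1.3. Contribution

- Under the strict triangle inequality, we give a finite-dimensional criterion for a local isotropic regularizer to admit junctions (Prop. 1). When it admits none, we characterize its binary minimizers for bounded data (Prop. 2).
- We prove that bounded entire minimizers of the Frobenius total variation take values in a segment (Prop. 3). This gives a statement at every point for all minimizers of (1), (2) with $s\in L^p$, $p>d$ (Prop. 4).

Section 4 applies the criterion to the usual regularizers.

### 1.4. Notation

Throughout, $\Omega=(0,1)^d$, $d\ge2$ and $l\ge3$. We write $|\cdot|$ for the Euclidean and Frobenius norms and for Lebesgue measure, and $t\otimes n=tn^\top$. The operator $\operatorname{Div}$ acts row by row, and $B_r=B_r(0)$. For standard facts on BV functions and on perimeter minimizers we refer to [3] and [8].

A map $u\in\mathrm{BV}(\Omega;E)$ is *binary*, with regions $S_i=\{u=e^i\}$. Label $i$ *occurs* in an open set $U$ if $|S_i\cap U|>0$. A *junction* is a point of $\overline\Omega$ in each neighborhood of which at least three labels occur.

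## 2. Junctions of Binary Minimizers

Let $\mathcal D\subset\mathbb R^{l\times d}$ be nonempty, compact, convex, and invariant under $V\mapsto VO$ for all orthogonal $O$. Denote the rows of $V$ by $v^1,\dots,v^l$. We consider

$$J(u)=\int_\Omega\Psi(Du),\qquad\Psi(Z)=\max_{V\in\mathcal D}\langle V,Z\rangle.\tag{3}$$

Outside BV, $J$ is defined by duality as in [11]. Dilation and mollification show that it suffices to test minimality against BV maps.

By convexity, $V\in\mathcal D$ implies $VM\in\mathcal D$ for every contraction $M$. Moreover,

$$\Psi((e^i-e^j)\otimes q)=d_{ij}|q|,\qquad d_{ij}:=\max_{V\in\mathcal D}|v^i-v^j|.$$

So $J$ satisfies the requirements (P1)–(P3) of [11]. In this section we assume

$$d_{im}<d_{ij}+d_{jm}\quad\text{for distinct } i,j,m.\tag{4}$$

For $\mathrm{TV}_A$, this says that no three columns of $A$ are collinear.

### 2.1. Tight Polygons

We say that $\mathcal D$ has a *tight polygon* if there are $V\in\mathcal D$ and labels $i_1,\dots,i_N$, $N\ge3$, with two properties:

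- The points $v^{i_1},\dots,v^{i_N}$ are the consecutive vertices of a nondegenerate convex planar polygon.
- $|v^{i_{n+1}}-v^{i_n}|=d_{i_ni_{n+1}}$ for all $n$ modulo $N$.

**Proposition 1.** *Assume (4).*

*(a) If $\mathcal D$ has a tight polygon, then for some smooth $s$, problem (1) has a binary minimizer with a junction.*

*(b) If it has none, then for each $p\in(d,\infty]$ there is $c=c(\mathcal D,p)>0$ with the following property. For every $s\in L^p$ and every binary minimizer of (1), at most two labels occur in any ball whose radius satisfies $r^{1-d/p}(1+\|s\|_p)\le c$.*

*Proof.* Section 6.2. □

**Corollary 1.** *In case (b), suppose that some optimal binary labeling for $s\in L^p$ has a junction. Then the infimum in (1) is strictly below the binary optimum.*

Indeed, otherwise that labeling would minimize (1).

### 2.2. The Attainable Labelings

Call $S\subset\Omega$ a *two-class solution* if, for some $s'\in L^\infty$, the function $\chi_S$ minimizes $\int fs'+\int|Df|$ over all $f:\Omega\to[0,1]$.

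**Proposition 2.** *Assume (4), and that $\mathcal D$ has no tight polygon. A binary $u$ minimizes (1) for some $s\in L^\infty$ if and only if it has no junction and each of its regions is a two-class solution.*

*Proof.* Section 6.3. □

In particular, all these regularizers attain the same labelings, whatever their label distance.

## 3. Non-Binary Minimizers

For the Frobenius norm, the absence of junctions extends to fractional solutions. No assumption on $A$ is needed.

**Proposition 3.** *Let $w\in\mathrm{BV}_{\rm loc}(\mathbb R^d;\mathbb R^k)$ be bounded and minimize $\int|Dw|$ under compactly supported perturbations. Then $w$ takes its values in a line segment.*

*Proof.* Section 6.4. □

Boundedness cannot be dropped, since every linear map is a minimizer.

**Proposition 4.** *For $p\in(d,\infty]$ and $\delta>0$ there is $c=c(A,d,p,\delta)>0$ with the following property. Let $u$ be any minimizer of (1), (2), and let $r^{1-d/p}(1+\|s\|_p)\le c$. Then on each set $B_r(x)\cap\Omega$, the map $Au$ lies almost everywhere within distance $\delta$ of one segment.*

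*Proof.* Section 6.4. □

## 4. Examples

**Differentiable integrands.** If $\Psi$ is differentiable at all nonzero matrices $(e^i-e^j)\otimes\nu$, there is no tight polygon. For a tight side with unit direction $\nu$, both $V$ and $V\nu\nu^\top$ would be subgradients at such a matrix. They would coincide, and all rows of $V$ would be parallel.

**Potts relaxations.** The regularizer of [17] has $\mathcal D=\{V:|v^i|\le\frac12\text{ for all }i\}$. Tight sides are diameters, so there is no tight polygon. The local envelope $\mathcal D=\{V:|v^i-v^j|\le d_{ij},\ \sum_iv^i=0\}$ of the Potts distance has one: place three rows at the vertices of a centered unit triangle and the others at the origin.

**Other matrix norms.** Let $\Psi(Z)=\mathcal N(AZ)$, where $\mathcal N$ is a unitarily invariant norm with $\mathcal N(t\otimes n)=|t||n|$, and assume (4). Then a tight polygon exists exactly when $\mathcal N(\operatorname{diag}(1,1,0,\dots))=2$.

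To see this, write $v^i=W^\top a^i$ with $W$ in the dual unit ball, which consists of contractions. Two adjacent tight sides force two singular values of $W$ to equal $1$, and this gives the equality. Conversely, the equality provides such a $W$. After a rotation, $W^\top$ is isometric on the triangle $a^1a^2a^3$. Hence among the Schatten norms, only the nuclear norm admits junctions.

**The exponent.** For $p<d$, every $\mathcal D$ admits junctions. Let $S_1,S_2\Subset\Omega$ be smooth except at one point $o$, where they are circular cones, and let their closures meet only at $o$. Let $S_3$ be the rest of $\Omega$.

Near each interface take the field $b\otimes\nu(x)$, where $\nu$ extends the normal and $b$ is as in Section 6.3. Cut these fields off, 0-homogeneously near $o$. The result $z$ has $|\operatorname{Div}z|\le C/|x-o|$. As in Section 6.2(a), the labeling minimizes (1) for $s=\operatorname{Div}z\in L^p$.

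## 5. Conclusion and Future Work

Under (4), whether a relaxation can be exact at a junction is decided by the polygons in its dual constraint set. For $\mathrm{TV}_A$, no choice of bounded data makes it exact there, whereas the nuclear norm allows this.

Our results concern the continuous model, and the constants come from compactness arguments. Explicit constants, the exponent $p=d$, and non-binary minimizers for general $\mathcal D$ remain open.

## 6. Appendix

### 6.1. Almost Minimizers

After scaling $J$ and $s$, we may assume $\Psi\le|\cdot|$. We treat two types of maps together:

- **Type I:** $w$ is binary, $P=\Delta_l$, and $\Psi$ satisfies (3), (4).
- **Type II:** $w$ is arbitrary, $P=\mathbb R^k$, and $\Psi=|\cdot|$.

Call $w\in\mathrm{BV}_{\rm loc}(\mathbb R^d;P)$ a *$g$-minimizer* if

$$\int\theta\,d\Psi(Dw)\le\int\theta\,d\Psi(Dv)+\int(g\theta+|\nabla\theta|)\,|v-w|\,dx\tag{5}$$

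for all $v\in\mathrm{BV}_{\rm loc}(\mathbb R^d;P)$ and all compactly supported Lipschitz $\theta\ge0$.

Suppose that a map $w$ on $\Omega$ satisfies

$$\Psi(Dw)(\Omega)\le\Psi(Dv)(\Omega)+\int_\Omega g|v-w|\quad\text{for all }v\in\mathrm{BV}(\Omega;P).\tag{6}$$

Inserting $w+\theta(v-w)$, with $\theta$ scaled into $[0,1]$, gives (5) on $\Omega$ with no boundary condition on $\theta$. Even reflection creates no jumps, so it extends $w$ and $g$ to a $g$-minimizer on $\mathbb R^d$. The same competitor shows that for $g=0$, (5) is equivalent to minimality under compactly supported perturbations.

A binary minimizer of (1) satisfies (6) with $g=|s|$.

If $u$ minimizes (1), (2), then $w=Au$ satisfies (6) as a map of type II, with $g=C_A|s|$. Indeed, projecting $v$ onto $A\Delta_l$ increases neither $|Dv|$ nor $|v-w|$. For $v$ with values in $A\Delta_l$, let $u'(x)$ be the point of $\Delta_l\cap A^{-1}v(x)$ nearest to $u(x)$. Hoffman's bound [9] gives $|u'-u|\le C_A|v-w|$, and we compare $u$ with $u'$.

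**Lemma 1.** *Let $w_j$ be uniformly bounded $g_j$-minimizers of one type, with $g_j\to0$ in $L^p_{\rm loc}$, $p>d$. A subsequence converges in $L^1_{\rm loc}$ to a $0$-minimizer $w$, and $\Psi(Dw_j)\rightharpoonup\Psi(Dw)$. Along this subsequence:*

*(I) If $w$ uses at most two labels, then on each fixed ball so does $w_j$ for large $j$.*

*(II) If $w$ takes values in a compact convex set $K$, then $\operatorname{dist}(w_j,K)\to0$ in $L^\infty_{\rm loc}$.*

*Proof.* A constant $v$ in (5) gives local BV bounds. The inequality passes to the limit by lower semicontinuity and the inclusion $\mathrm{BV}_{\rm loc}\subset L_{\rm loc}^{d/(d-1)}$. Taking $v=w$ gives convergence of the measures.

Fix $R$ and put $r_n=R+2^{-n}$. Let $\theta_n$ be a cutoff equal to $1$ on $B_{r_{n+1}}$ and $0$ outside $B_{r_n}$, with $|\nabla\theta_n|\le2^{n+1}$. In each case we define volumes $Y_n$, with $Y_0\to0$ as $j\to\infty$, such that

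$$Y_{n+2}^{1-1/d}\le C\,8^n\,Y_n^{1-1/p}\tag{7}$$

uniformly in $j$. Since $p>d$, this forces $\lim_nY_n=0$ for large $j$, which will be the claim.

(I) Say that $w$ uses only labels from $\{1,2\}$. Subtract $\delta>0$ from all distances between distinct labels except $d_{12}$. By (4), the result $d'$ is a metric for small $\delta$. Put $\varphi_i=\min(1,d'_{1i}/d_{12})$, and obtain $v$ from $w_j$ by replacing each $e^i$ by $(1-\varphi_i)e^1+\varphi_ie^2$.

Then $v=w_j$ outside the set $T$ where the label is neither $1$ nor $2$. Every interface other than $1|2$ becomes cheaper by at least $\delta$ per unit area. So (5) gives

$$\delta\int\theta_n\,d|D\chi_T|\le C\int_T(g_j\theta_n+|\nabla\theta_n|).$$

The Sobolev and Hölder inequalities yield (7) for $Y_n=|T\cap B_{r_n}|$.

(II) The set $K$ is an intersection of closed balls, so by compactness it suffices to treat $K=\overline{B_a}$. Fix $\delta>0$. Put $a_n=a+\delta(2-2^{-n})$ and $h_n=(|w_j|-a_n)_+$, and let $\pi_n$ be the projection onto $\overline{B_{a_n}}$. Then

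$$|D\pi_n(w_j)|+(1-a_n/a_{n+1})\,|Dh_{n+1}|\le|Dw_j|.$$

This holds pointwise for smooth maps, and for BV maps by mollification. Taking $v=\pi_n(w_j)$ in (5) gives

$$\int\theta_n\,d|Dh_{n+1}|\le C4^nY_n^{1-1/p},\qquad Y_n=|\{h_n>0\}\cap B_{r_n}|.$$

We have $h_{n+1}\ge\delta2^{-n-2}$ wherever $h_{n+2}>0$. The Sobolev inequality for $\theta_nh_{n+1}$ therefore yields (7). □

A map is *homogeneous* if $w(\lambda x)=w(x)$ for all $\lambda>0$. For a $0$-minimizer, write $\mu=\Psi(Dw)$ and $\zeta=Dw/|Dw|$.

**Lemma 2.** *A $0$-minimizer satisfies $\mu(B_\varepsilon(x))\le C_R\varepsilon^{d-1}$ for $|x|,\varepsilon\le R$. If it is bounded and $\lambda_j\to0$ or $\lambda_j\to\infty$, then a subsequence of $w(x_0+\lambda_j\,\cdot)$ converges to a homogeneous $0$-minimizer.*

*Proof.* For an orientation-preserving diffeomorphism $\Phi$,

$$\Psi(D(w\circ\Phi^{-1}))=\Phi_\#\big(|\zeta(D\Phi)^{-1}|\det D\Phi\ \mu\big).\tag{8}$$

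For type I this uses isotropy and the fact that $\zeta$ has rank one. Minimality thus gives $\int(\operatorname{div}X-\langle\zeta DX,\zeta\rangle)\,d\mu=0$ for all $X\in C_c^\infty$.

Take $x_0=0$ and $X=\eta(|x|/r)x$. Here $\eta$ is smooth, equals $1$ on $[0,\frac12]$, has $\eta'<0$ on $(\frac12,1)$, and vanishes afterwards. For $I(r)=r^{1-d}\int\eta(|x|/r)\,d\mu$ we get

$$I'(r)=-r^{-d-1}\int\eta'(|x|/r)\,\frac{|\zeta x|^2}{|x|}\,d\mu\ge0.$$

Applied at each center, this gives the density bound. For bounded $w$, (5) also bounds $I$. By Lemma 1, the rescaled limits then have constant $I$. They satisfy $\zeta x=0$, so they are homogeneous. □

### 6.2. Proof of Proposition 1

**(a)** After rotating and projecting, we may assume that all rows of $V$ lie in the $(x_1,x_2)$-plane. We work in the unit square and extend constantly in the other variables.

Near the center $o$, give $x$ the label $i_n$ that maximizes $\langle v^{i_n},x-o\rangle$. The interfaces are rays with unit normals $\nu_n=(v^{i_{n+1}}-v^{i_n})/d_{i_ni_{n+1}}$. Continue them as disjoint smooth arcs that end in straight pieces perpendicular to the sides of the square. This defines $u$.

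Use a partition of unity to combine three kinds of fields: $V$ near $o$, the field $(V\nu_n)\otimes\nu(x)$ near the $n$-th arc, and $0$ away from the arcs. Here $\nu(x)$ is the gradient of the signed distance to the arc.

The resulting smooth field $z$ has values in $\mathcal D$ and zero normal component on $\partial\Omega$. It satisfies $\langle z,Du\rangle=\Psi(Du)$. For $s=\operatorname{Div}z$, the objective at $v$ equals $\int\Psi(Dv)-\int\langle z,Dv\rangle\ge0$, with equality at $u$.

**(b)** We assume that no such $c$ exists and construct a tight polygon.

*Step 1: a cone.* Rescale a sequence of offending balls to $B_1$. The rescaled functions $g_j$ tend to $0$ in $L^p_{\rm loc}$. Lemma 1 gives a binary $0$-minimizer with at least three labels. By Lemmas 1 and 2, its blow-down is homogeneous and still has at least three labels.

Among all homogeneous binary $0$-minimizers with at least three labels, choose $u$ whose space $L$ of translation invariance has maximal dimension. Then $m=d-\dim L\ge2$. There is no junction at any $x\notin L$, because a blow-up there would keep three labels and be invariant along $L+\mathbb Rx$.

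*Step 2: $m=2$.* Suppose $m\ge3$. Let $\Sigma_{ij}$ be the set of unit vectors of $L^\perp$ in each neighborhood of which both $i$ and $j$ occur. These sets are compact and pairwise disjoint. At least two of them, $\Sigma$ and $\Sigma'$, are nonempty, since $\mathbb R^d\setminus L$ is connected.

Near a point of $\Sigma_{ij}$, comparison with two-label competitors shows that $S_i$ minimizes perimeter. Choose $(x,y)\in\Sigma\times\Sigma'$ maximizing $\langle x,y\rangle$. Then $x\ne\pm y$, since the two sets are disjoint and have positive dimension.

At $x$ and at $y$, the boundary is touched from one side by a smooth hypersurface. Its tangent cones lie in a half-space and are therefore flat, so both points are regular [8]. Near these points, $\Sigma$ and $\Sigma'$ are minimal hypersurfaces of the sphere. Both have the tangent space $L^\perp\cap\{x,y\}^\perp$.

For each vector of an orthonormal basis of this space, follow the geodesics of $\Sigma$ and $\Sigma'$ with that initial velocity. By minimality, their accelerations sum to $-(m-2)x$ and $-(m-2)y$. The second derivatives of their inner product thus sum to

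$$2(m-2)(1-\langle x,y\rangle)>0.$$

This contradicts maximality.

*Step 3: averaging translates.* Now $u$ depends only on $(x_1,x_2)$. It consists of $N\ge3$ sectors with labels $i_1,\dots,i_N$. Let $\nu_n$ be the unit normal from sector $n$ into sector $n+1$, and put $Z_n=(e^{i_{n+1}}-e^{i_n})\otimes\nu_n$.

Fix $\theta\in C_c^\infty(B_3)$ equal to $1$ on $B_2$. For small $h\in\mathbb R^d$, put $u_h=u\circ(\mathrm{id}+\theta h)^{-1}$. By (8), the energy of $u_h$ in $B_4$ is smooth in $h$. It is minimal at $h=0$, so it equals $\mu(B_4)+O(|h|^2)$.

Let $\rho_\varepsilon$ be a radial mollifier. The average $v=\int u_h\rho_\varepsilon(h)\,dh$ takes values in $\Delta_l$ and agrees with $u$ outside $B_3$. By convexity,

$$\Psi(Dv)\le\int\Psi(Du_h)\rho_\varepsilon(h)\,dh$$

as measures. On $B_1$, the maps $u_h$ are translates of $u$. Minimality of $u$ therefore gives

$$\int_{B_1}\big(\mu*\rho_\varepsilon-\Psi(Du*\rho_\varepsilon)\big)\,dx\le C\varepsilon^2.$$

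The integrand equals $\varepsilon^{-1}G(x_1/\varepsilon,x_2/\varepsilon)$ for a fixed continuous $G\ge0$. If $G(0)>0$, the integral would be at least $c\varepsilon$. Hence $G(0)=0$, which says that $\Psi(\sum_nZ_n)=\sum_n\Psi(Z_n)$.

A matrix $V\in\mathcal D$ attaining $\Psi(\sum_nZ_n)$ must then attain every $\Psi(Z_n)$. Since $|v^i-v^j|\le d_{ij}$, it follows that

$$v^{i_{n+1}}-v^{i_n}=d_{i_ni_{n+1}}\,\nu_n.$$

The $\nu_n$ are distinct and turn monotonically once around the circle. This closed polygon is therefore convex, nondegenerate and tight. □

### 6.3. Proof of Proposition 2

A binary $u$ minimizes (1) for some bounded $s$ exactly when (6) holds with a constant $g=\Lambda$. For the converse direction, take $s_i=2\Lambda(1-\chi_{S_i})$ and use $|v-e^i|\le2(1-v_i)$ on $\Delta_l$.

Likewise, $S$ is a two-class solution exactly when $\chi_S$ satisfies the scalar version of (6) with constant $g$. By truncation, we may then allow all real competitors. Each of these inequalities implies its weighted form (5). It is recovered, with a larger constant, by summing (5) over a finite smooth partition of unity on $\overline\Omega$.

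In both directions of the proposition, $u$ has no junction: for necessity, this is Proposition 1(b). So it suffices to compare the weighted inequalities for $\theta$ supported in a ball containing only labels from a pair $\{i,j\}$. In such a ball, $\Psi(Du)=d_{ij}|D\chi_{S_i}|$.

If $u$ satisfies (5), the competitors $fe^i+(1-f)e^j$ give the scalar inequality for $S_i$, and likewise for $S_j$. For the other regions it is trivial in this ball.

Conversely, choose $V\in\mathcal D$ and a unit vector $\nu$ with $v^i-v^j=d_{ij}\nu$, and put $b=V\nu$. Then $b\otimes q\in\mathcal D$ whenever $|q|\le1$. Given a competitor $v$, the function $f=(\langle b,v\rangle-b_j)/d_{ij}$ satisfies

$$d_{ij}|Df|\le\Psi(Dv),\qquad|f-\chi_{S_i}|\le C|v-u|$$

in the ball. The scalar inequality thus implies (5), up to a constant factor in the last term. That factor is absorbed into $\Lambda$ when we sum. □

### 6.4. Proofs of Propositions 3 and 4

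All maps are now of type II.

**Lemma 3.** *A homogeneous $0$-minimizer takes at most two values.*

*Proof of Proposition 3.* By Lemmas 2 and 3, some sequence $w(\lambda_j\,\cdot)$ with $\lambda_j\to\infty$ converges to a map with values in $\{a,b\}$. By Lemma 1, the essential supremum of $\operatorname{dist}(w,[a,b])$ over $B_{\lambda_j}$ tends to zero. □

*Proof of Proposition 4.* If no $c$ exists, rescale a sequence of offending balls to $B_1$. By Lemma 1, a subsequence of the rescaled maps $Au$ converges to a bounded $0$-minimizer. By Proposition 3, this limit takes values in a segment. Lemma 1(II) gives a contradiction. □

The proof of Lemma 3 uses two published theorems.

- **Alberti [1].** The polar $\zeta$ has rank one almost everywhere with respect to the singular part of $Dw$.
- **Simon [15, Thm. 1 and Cor. 1].** Two perimeter-minimizing boundaries with disjoint regular parts are disjoint. Two nested perimeter-minimizing sets with connected, intersecting boundaries are equal.

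*Proof of Lemma 3.* Let $w$ be nonconstant. We place it in a compact convex set of minimizers and show that this set has a single extreme point, which is two-valued.

*Step 1: a calibration.* Let $w_n$ be mollifications of $w$. By Hahn–Banach, the $L^1(B_R)$-distance from $\nabla w_n$ to $\{\nabla\varphi:\varphi\in C_c^\infty(B_R)\}$ equals $\int_{B_R}\langle z_n,\nabla w_n\rangle$, for some $z_n$ with $|z_n|\le1$ and $\operatorname{Div}z_n=0$ in $B_R$.

Apply (5) with $v=w_n+\varphi$ and $\theta=1$ on $B_R$. Since $\mu(\partial B_R)=0$, these distances have lower limit at least $\mu(B_R)$. Hence

$$\int_{B_R}\big(|\nabla w_n|-\langle z_n,\nabla w_n\rangle\big)\,dx\to0.$$

Take weak\* limits as $n\to\infty$ and then as $R\to\infty$. We obtain a field $z$ on $\mathbb R^d$ with

$$|z|\le1,\qquad\operatorname{Div}z=0,\qquad\operatorname{div}(z^\top w)=|Dw|.$$

By mollification, every $v\in\mathrm{BV}_{\rm loc}$ satisfies $\operatorname{div}(z^\top v)\le|Dv|$. Call $v$ *calibrated* if equality holds. This inequality has three consequences:

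- Calibrated maps are $0$-minimizers.
- Sums and $L^1_{\rm loc}$-limits of calibrated maps are calibrated, and variations add under sums.
- If $v_1+v_2$ is calibrated and $|D(v_1+v_2)|=|Dv_1|+|Dv_2|$, then both summands are calibrated.

Fix $0\le\theta_0\in C_c^\infty$ with $\theta_0(0)>0$. Let $\mathcal K$ consist of the homogeneous calibrated $v$ with $\int_{B_1}v=0$ and $\int\theta_0\,d|Dv|=1$. The last condition reads $-\int\langle z\nabla\theta_0,v\rangle=1$. So $\mathcal K$ is convex and closed in $L^1_{\rm loc}$, and it is compact by homogeneity and BV compactness. It contains a normalization of $w$.

If $v$ is an extreme point of $\mathcal K$, then for Borel functions $\phi$,

$$0\le\phi\le1,\quad\operatorname{curl}(\phi Dv)=0\quad\Longrightarrow\quad\phi\text{ is constant }|Dv|\text{-a.e.}\tag{9}$$

Indeed, $\phi Dv$ and $(1-\phi)Dv$ are then derivatives of homogeneous calibrated maps.

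*Step 2: a second-order estimate.* In this step $w$ is any homogeneous calibrated map. Let $\gamma$ be the standard Gaussian density and $\xi$ a standard Gaussian vector. Define the Ornstein–Uhlenbeck semigroup by

$$T_\tau f(x)=\mathbb Ef(Y),\qquad Y=e^{-\tau}x+\beta\xi,\qquad\beta=\sqrt{1-e^{-2\tau}}.$$

It satisfies $\partial_jT_\tau f=e^{-\tau}\beta^{-1}\mathbb E[f(Y)\xi_j]$ and $\gamma\,\partial_\tau T_\tau f=\operatorname{div}(\gamma\nabla T_\tau f)$.

Put $z^\tau=T_\tau z$ and $\psi(x)=z(x)x$. Since $\operatorname{Div}z^\tau=0$, we have $\mathbb E[z(Y)\xi]=0$, and so $z^\tau(x)x=e^\tau T_\tau\psi(x)$. Homogeneity gives polynomial growth, which justifies integrating by parts against $\gamma$:

$$Q(\tau):=\int\langle z^\tau,\zeta\rangle\gamma\,d\mu=e^\tau\int\langle T_\tau\psi,w\rangle\gamma\,dx.$$

The calibration gives $Q_0:=Q(0+)=\int\gamma\,d\mu\ge Q(\tau)$. Writing $\zeta_j$ for the columns of $\zeta$, we differentiate:

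$$Q'=Q-e^\tau\int\langle DT_\tau\psi,\zeta\rangle\gamma\,d\mu=-\sum_j\int\langle(\partial_jz^\tau)x,\zeta_j\rangle\gamma\,d\mu.\tag{10}$$

Since $\mathbb E\xi=0$ and $|z|\le1=|\zeta|$,

$$\beta^2|\partial_jz^\tau(x)|^2\le\mathbb E|z(Y)-\zeta(x)|^2\le2-2\langle z^\tau(x),\zeta(x)\rangle.$$

Cauchy–Schwarz gives $|Q'|\le C\sqrt{(Q_0-Q)/\tau}$ for $\tau\le1$. Integrating, we find

$$\int\mathbb E|z(Y)-\zeta(x)|^2\,\gamma\,d\mu\le2(Q_0-Q)\le C\tau.\tag{11}$$

Set $\kappa_\varepsilon(x)=\varepsilon^{-d}\int_{B_{3\varepsilon}(x)}|z(y)-\zeta(x)|^2dy$. Taking $\tau=\varepsilon^2$ in (11) gives the first estimate below. The second follows by averaging over the intersection of the two balls.

$$\int_{B_R}\kappa_\varepsilon\,d\mu\le C_R\varepsilon^2,\qquad|\zeta(x)-\zeta(y)|^2\le C(\kappa_\varepsilon(x)+\kappa_\varepsilon(y))\ \text{ if }|x-y|\le2\varepsilon.\tag{12}$$

Together with the density bound of Lemma 2, these imply

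$$\int_{B_R}\int_{B_\varepsilon(x)}|\zeta(x)-\zeta(y)|^2\,d\mu(y)\,d\mu(x)\le C_R\,\varepsilon^{d+1}.\tag{13}$$

In Steps 3–5, $w$ is an extreme point of $\mathcal K$.

*Step 3: $Dw$ is not absolutely continuous.* Suppose it is, and let $U=\{\nabla w\ne0\}$. By (12) and Lebesgue differentiation, $z=\zeta$ a.e. on $U$. Since $\zeta(x)x=0$, we get $\psi=0$ a.e. on $U$. We also get $\psi(Y)=(z(Y)-\zeta(x))Y+\beta\zeta(x)\xi$. Hence

$$|DT_\tau\psi(x)|\le\mathbb E\Big[\chi_{\{Y\notin U\}}(|Y|+|\xi|)|\xi|\cdot\big(1+\beta^{-1}|z(Y)-\zeta(x)|\big)\Big].$$

Consider the two factors in $L^2$ of the product of $\gamma\mu$ and the law of $\xi$. The second is bounded, by (11). The first tends to zero as $\tau\to0$, because $\mu$-a.e. $x$ is a density point of $U$. So (10) gives $Q'(\tau)\to Q_0>0$, contradicting $Q\le Q_0$.

*Step 4: $Dw$ is singular.* For a vector $q$ and a matrix $M$, let $q\wedge M$ have the entries $q_iM_{\alpha j}-q_jM_{\alpha i}$. Take a mollifier $\rho=\sigma^2$ with $0\le\sigma\in C_c^\infty(B_1)$. Put $m_\varepsilon=\mu*\rho_\varepsilon$ and $w_\varepsilon=w*\rho_\varepsilon$. Since $\operatorname{curl}Dw=0$,

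$$(\nabla m_\varepsilon\wedge\nabla w_\varepsilon)(x)=\iint\nabla\rho_\varepsilon(x-y)\wedge(\zeta(y')-\zeta(y))\,\rho_\varepsilon(x-y')\,d\mu(y)\,d\mu(y').$$

We have $\rho+|\nabla\rho|\le C\sigma$. So Cauchy–Schwarz and (12) bound this expression by

$$C\,m_\varepsilon(x)\,\varepsilon^{-d-1}\Big(\mu(B_\varepsilon(x))\int_{B_\varepsilon(x)}\kappa_\varepsilon\,d\mu\Big)^{1/2}.$$

Applying both again shows that $|\nabla m_\varepsilon\wedge\nabla w_\varepsilon|/m_\varepsilon$ is bounded in $L^1(B_R)$, uniformly in $\varepsilon$. Here we read $0/0$ as $0$.

For large $M$, choose a smooth $G:[0,\infty)\to[0,1]$ with $G=1$ on $[0,M]$, $G=0$ beyond $M^2$, and $|tG'(t)|\le2/\log M$. The field $G(m_\varepsilon)\nabla w_\varepsilon$ has curl $G'(m_\varepsilon)\nabla m_\varepsilon\wedge\nabla w_\varepsilon$, whose $L^1(B_R)$-norm is at most $C_R/\log M$.

As $\varepsilon\to0$, this field converges boundedly a.e. to $G(|\nabla w|)\nabla w$. Letting $M\to\infty$ shows that the absolutely continuous part of $Dw$ is curl-free. By (9) and Step 3, it vanishes.

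*Step 5: $w$ takes values in a line.* By Alberti's theorem, $\zeta=t\otimes n$ with unit vectors $t,n$. Let $F\in C_c^\infty(\mathbb R^k;[0,1])$ and $f=F(w)$. The chain rule [3, Thm. 3.96] gives $Df=\alpha n\mu$ with bounded $\alpha$.

Let $\rho$ be any even mollifier supported in $B_1$. Then, $\mu$-a.e.,

$$f*\rho_\varepsilon\to f^*:=\tfrac12\big(F(w^+)+F(w^-)\big).$$

Here $w^\pm$ are the traces on the jump set, and both equal the approximate limit elsewhere. Since $n(y)\wedge\zeta(y)=0$, we have $\operatorname{curl}((f*\rho_\varepsilon)Dw)=\omega_\varepsilon\mu$, where

$$\omega_\varepsilon(x)=\int\rho_\varepsilon(x-y)\,\alpha(y)\,n(y)\wedge(\zeta(x)-\zeta(y))\,d\mu(y).$$

By Cauchy–Schwarz,

$$|\omega_\varepsilon(x)|^2\le C\,\big[\varepsilon\,(\rho_\varepsilon*\mu)(x)\big]\cdot\Big[\varepsilon^{-d-1}\int_{B_\varepsilon(x)}|\zeta(x)-\zeta(y)|^2d\mu(y)\Big].$$

The first bracket is locally bounded, by Lemma 2. The second is bounded in $L^1_{\rm loc}(\mu)$, by (13). Thus $\omega_\varepsilon\rightharpoonup\omega$ in $L^2_{\rm loc}(\mu)$, where $\omega\mu=\operatorname{curl}(f^*Dw)$. In particular, $\omega$ does not depend on $\rho$. The same bound shows that $\omega=0$ $\mu$-a.e. on the set where the first bracket tends to zero.

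This set carries the Cantor part. Indeed, the points of positive upper $(d-1)$-density form an $\mathcal H^{d-1}$-$\sigma$-finite set, which the Cantor part does not charge [3, Thm. 2.56, Prop. 3.92].

At almost every jump point, the rescalings of $\mu$ converge to a multiple of area on $n^\perp$. The first bracket then tends to zero if $\operatorname{supp}\rho$ misses $n^\perp$. For each of the $d$ coordinate axes, choose a kernel supported very close to the two points at distance $\frac12$ on that axis. Every hyperplane through $0$ misses one of these $d$ supports. Therefore $\omega=0$.

By (9), $f^*$ is constant. Using a countable dense family of functions $F$, we conclude that the unordered pair $\{w^+,w^-\}$ equals a fixed pair $\{a,b\}$, $\mu$-a.e.

The Cantor part does not charge a level set of the approximate limit [3, Prop. 3.92]. So $a\ne b$, and $Dw$ consists only of jumps $\pm(b-a)$. Hence $w$ takes values in a line.

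*Step 6: uniqueness.* Every extreme point is now a constant plus $tf$, with a fixed unit vector $t$ and a scalar $f$. By the coarea formula, $t\chi_{\{f>\lambda\}}$ is calibrated for almost every $\lambda$. So these level sets are perimeter-minimizing cones.

Let $t_1\chi_{C_1}$ and $t_2\chi_{C_2}$ be nonconstant and calibrated, with cones $C_i$ and unit vectors $t_i$. We claim that they have the same derivative.

Both boundaries contain $0$. By Simon's theorem, they share a regular point. Blow up the calibrated sum at that point. By Lemma 1, we get a homogeneous $0$-minimizer $w'=t_1\chi_{H_1}+t_2\chi_{H_2}$, with half-spaces $H_i$, such that

$$|Dw'|=|D\chi_{H_1}|+|D\chi_{H_2}|.$$

Steps 1 and 2 apply to $w'$, with its own calibration. If $\partial H_1\ne\partial H_2$, pairs of points near the intersection contribute at least $c\varepsilon^d$ to the left side of (13). This is impossible.

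So, after possibly replacing $(t_2,C_2)$ by $(-t_2,\mathbb R^d\setminus C_2)$, we have $H_1=H_2$. Then $|t_1+t_2|=2$, which means $t_1=t_2$.

Now apply the coarea formula to $t_1(\chi_{C_1}+\chi_{C_2})$. It shows that $C_1\cap C_2\subset C_1\cup C_2$ are minimizing cones. They are nontrivial, since both blow up to $H_1$. Their boundaries are connected and contain $0$, so Simon's theorem makes them equal. This proves the claim.

Thus $\mathcal K$ has exactly one extreme point, and it is two-valued. By the Krein–Milman theorem it is the only point of $\mathcal K$. The original minimizer is therefore two-valued. □
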